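# The Price of Stability in Performative Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game with a common reward, the optimal joint policy is an equilibrium, so stability costs nothing. We ask whether this remains true when the environment reacts, however weakly, to the deployed policy. It does not. We define the *price of performative stability* as the ratio of the optimal value to the value of the best performatively stable equilibrium (PSE), in the limit of vanishing performative effects. For $n$ agents with $k$ actions and horizon $H$, the worst-case price lies between $2^{\Omega(n^2kH)}$ and $2^{O(n^2kH\log n)}$. Every PSE can therefore be far worse than uniformly random play. For two agents and one state the price is $2^{\Theta(k)}$, and the lower bound is an explicit game with a unique PSE. For general discounted games we prove an upper bound that depends only on the size of the game and the discount factor. On our instances, every learning rule with vanishing performative regret loses almost all of the value.

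## 1 INTRODUCTION

**Table 1:** Worst-case value of $\log_2\mathrm{PoPS}$, the logarithm of the price of performative stability. Here $n$ is the number of agents, $k$ the number of actions per agent, $S$ the number of states and $\gamma$ the discount factor. The $\Omega$-bounds assume $k\ge4$ or $n\ge66$.

| Setting | Theorems | Lower bound | Upper bound |
|---|---|---|---|
| Two agents, one state | 1 | $\lfloor (k-1)/3\rfloor$ | $k-1$ |
| One state | 2, 3 | $\Omega(n^2k)$ | $O(n^2k\log n)$ |
| Horizon $H$ | 4 | $\Omega(n^2kH)$ | $O(n^2kH\log n)$ |
| $S\ge2$ states | 2, 4 | $\Omega\big(n^2kS+S\log\frac1{1-\gamma}\big)$ | $O\big(n^2kS^2\log n+nS\log\frac1{1-\gamma}\big)$ |

Sahitaj et al. (2025) introduced performative Markov Potential Games (MPGs), in which rewards and transitions depend on the deployed joint policy. Their solution concept, the PSE, is a policy that is a Nash equilibrium of the game it induces. They study its existence and the ability of independent learners to approach it.

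This leaves open whether any PSE is worth reaching. The cleanest test case is a team, in which all agents share one reward. A static team has price of stability one. A single agent facing performative effects of strength $\omega$ loses only $O(\omega)$ at any stable policy. One would therefore expect a team facing weak effects to have at least one nearly optimal PSE. We show that this fails, and we determine by how much. Our contributions are the following:

- **Two Agents:** An arbitrarily weak affine effect can leave a unique PSE that earns a $2^{-\Omega(k)}$ fraction of the optimum. A $2^{1-k}$ fraction always survives.
- **Universal Guarantee:** The price is bounded in terms of $n,k,S,\gamma$ alone. No assumption on reward gaps or distribution mismatch is needed.
- **Many Agents:** With one state, the exponent of the worst-case price is $n^2k$, up to a factor $O(\log n)$. For comparison, uniformly random play loses a factor of at most $k^n$.
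- **Many States and Learning:** The exponent grows linearly with the horizon. Vanishing performative regret forces the loss, while independent policy gradient ascent (IPGA) can avoid it by never converging.

## 2 RELATED WORK

**Performative Prediction and Reinforcement Learning.** For one learner, stable solutions are nearly optimal when the sensitivity is small (Perdomo et al., 2020; Mandal et al., 2023). Recent work treats the complexity of stability (Anagnostides et al., 2026) and stable mixtures (Farina and Perdomo, 2026), including mixtures in performative MPGs (Mandal, 2026). The guarantees for performative MPGs bound the incentive to deviate. They do not compare a PSE with the team optimum.

**Robustness of Equilibria.** A component of fixed points with index zero can be removed by a uniformly small perturbation (O'Neill, 1953). The work closest to ours is Demichelis and Ritzberger (2003). They show that the index of a dynamically stable component of equilibria is its Euler characteristic, and that the component can be removed by perturbing the dynamics when this number is zero. That mechanism underlies our results, and our smallest example is a variant of the cyclic game of Shapley (1964). These works decide whether one given component survives. To our knowledge, neither upper nor lower bounds on the value of the best survivor were known. Carbonell-Nicolau and McLean (2014) prove positive results for potential maximizers under trembles and for generic payoffs.

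**Efficiency under Perturbations.** The price of stability is due to Anshelevich et al. (2008). Zhang (2024) studies its discontinuity in general games. Balcan et al. (2009) and Candogan et al. (2013) analyze learning dynamics in perturbed potential games. Our lower bounds hold for all equilibria and do not depend on a choice of dynamics.

## 3 FORMAL SETTING

### 3.1 Team Games and Performative Effects

A *team game* $\mathcal G$ has $n\ge2$ agents, $S$ states, and action sets $\mathcal A_i$ of size at most $k$, where $k\ge2$. It has a common reward $r(s,a)\in[0,1]$, transitions $P$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Let $\Pi=\prod_i\Delta(\mathcal A_i)^S$ be the set of stationary product policies. We write $V(\pi)=V^\pi(\rho)$ and assume $V^*=\max_\Pi V>0$. A team game is an MPG with potential $V$.

With one state, $\gamma$ only rescales values, so we take $\gamma=0$ and identify the game with the multilinear function $V$. A game has *horizon* $H$ if its states consist of $H$ layers and an absorbing sink with zero reward, and every transition from a layer leads to a later layer or to the sink.

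**Definition 1 ($\omega$-perturbation).** An $\omega$-perturbation of $\mathcal G$ assigns to each $\pi\in\Pi$ a team game $\mathcal G(\pi)$ with reward $r_\pi$ and transitions $P_\pi$. In the Euclidean norm, both maps are $\omega$-Lipschitz and stay within $\omega$ of $r$ and $P$, respectively.

This is a performative MPG that satisfies the sensitivity assumption of Sahitaj et al. (2025) with $\omega_r=\omega_p=\omega$. In constructions we ignore the constraint $r_\pi\in[0,1]$. Replacing $r_\pi$ by $(r_\pi+2\omega)/(1+3\omega)$ gives an $O(\omega)$-perturbation with rewards in $(0,1]$ and the same incentives.

### 3.2 Solution Concepts

A policy $\pi$ is a PSE if it is a Nash equilibrium of $\mathcal G(\pi)$. Let $\mathrm{Gap}(\pi)$ be the largest gain from a unilateral deviation from $\pi$ in $\mathcal G(\pi)$. The performative regret of $\pi^1,\pi^2,\dots$ is $\mathrm{PReg}(T)=\frac1T\sum_{t\le T}\mathrm{Gap}(\pi^t)$.

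**Definition 2 (Price of performative stability).** Let
$$V_{\rm stab}=\lim_{\omega\downarrow0}\ \inf_{\omega\text{-perturbations}}\ \max_{\pi\text{ a PSE}}V(\pi),\qquad \mathrm{PoPS}(\mathcal G)=\frac{V^*}{V_{\rm stab}}.$$
We write $\mathrm{PoPS}(n,k)$ for the supremum over one-state games.

The limit exists by monotonicity. Evaluating $\pi$ in $\mathcal G(\pi)$ instead of $\mathcal G$ changes its value by $O(\omega)$ and gives the same limit. Adding agents with a single action shows that $\mathrm{PoPS}(n,k)$ is nondecreasing in $n$.

## 4 TWO AGENTS

Let two agents choose $a,b\in\mathbb Z_4$, with reward $1$ if $b-a\in\{0,1\}$ and $0$ otherwise. When $\pi=(x,y)$ is deployed, let the reward become
$$r_\pi(a,b)=r(a,b)+\varepsilon(y_{a+1}-y_a)+\varepsilon(x_b-x_{b-1}).$$
The optimal policies form a closed loop, and the perturbation pushes the agents around it. For every $\varepsilon\in(0,1)$, the only PSE is uniform play, with value $1/2$.

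In particular, no policy here maximizes the potential of the game it induces. The proof of Lemma 1 in Sahitaj et al. (2025) obtains such a policy from Kakutani's theorem, but the set of maximizers need not be convex. Their existence theorem remains true, by Brouwer's theorem applied to the IPGA update.

The loss can be compounded. One entry of the game can be replaced by an entire game whose stable value equals that entry. Each such step halves the stable value and adds only three actions per agent.

**Theorem 1.** *For every $k\ge2$,*
$$2^{\lfloor(k-1)/3\rfloor}\le\mathrm{PoPS}(2,k)\le2^{k-1}.$$
*The lower bound holds with rewards that are affine in $\pi$ and with a unique PSE.*

The proof is in Appendix A.2. It also gives static bimatrix games, arbitrarily close to a team game with optimum $1$, whose unique Nash equilibrium pays $2^{-\lfloor(k-1)/3\rfloor}$.

## 5 A UNIVERSAL GUARANTEE

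Let $\Phi:\Pi\to[0,\infty)$ be continuous, semialgebraic, and smooth near every point where it is positive. A point is *critical* if it is fixed by $f_\eta(\pi)=\mathrm{Proj}_\Pi(\pi+\eta\nabla\Phi(\pi))$. For a one-state team game, the critical points are the Nash equilibria.

Let $Z_v$ be the set of critical points of value $v$, and let $\mathrm{ind}(Z_v)$ be its fixed-point index. Neither depends on $\eta>0$. Write $\chi_\Phi(c)$ for the Euler characteristic of $\{\Phi\ge c\}$. The following is a standard Poincaré–Hopf identity (compare Demichelis and Ritzberger, 2003).

**Lemma 1.** *$\Phi$ has finitely many positive critical values. For every other $c>0$, we have $\chi_\Phi(c)=\sum_{v>c}\mathrm{ind}(Z_v)$.*

A nonzero index survives small perturbations, so it suffices to find a contractible superlevel set of $V$. We find one by mixing every policy with an optimal policy. The next lemma controls the value along the way.

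**Lemma 2.** *Let $\theta\in[0,1]$ and suppose $\pi'(a|s)\ge\theta\,\pi(a|s)$ for all states and joint actions. Then $V^{\pi'}(s)\ge\kappa(\theta)^S\,V^\pi(s)$ for all $s$, where $\kappa(\theta)=\frac{\theta(1-\gamma)}{1-\gamma\theta}$.*

**Theorem 2.** *Every team game satisfies*
$$\mathrm{PoPS}(\mathcal G)\le(4n)^{3n^2kS^2}(1-\gamma)^{-(n+1)S}.$$
*In particular, $\mathrm{PoPS}(n,k)\le(4n)^{3n^2k}$.*

*Proof sketch.*

- If a policy has very low value, mixing it with an optimal policy lowers the value by only a tiny fraction before raising it.
- There are at most exponentially many critical values. Hence some interval of low values, wider than this dip, contains none.
- Gradient ascent crosses that interval, so the superlevel set at its lower end is contractible. ∎

Appendix A.3 has the complete proofs. The argument uses only that the perturbed policy gradients are continuous and uniformly close to the original ones. It therefore also bounds the loss of potential in any MPG whose potential is a discounted sum of stage potentials in $[0,1]$, even under agent-specific perturbations.

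## 6 MANY AGENTS

Multiplying the rewards of independent copies of the game in Theorem 1 gives a price of $2^{\Omega(nk)}$. We now show that the additional factor $n$ in the exponent of Theorem 2 is necessary.

**Theorem 3.** *If $m=\lfloor(n-6)/20\rfloor\ge3$, then $\mathrm{PoPS}(n,k)\ge2^{m^2(k-1)/2}$.*

Three lemmas about one-state team games give the result. The first is the main construction. By the mixing argument above, a hole in a very low superlevel set persists only over a very short range of levels. We create exponentially many holes whose ranges tile an interval exactly.

**Lemma 3 (Tiling).** *For $m\ge3$, there is a game $\Gamma$ with $5m$ agents, at most $k$ actions each and maximum $1$, such that $\chi_\Gamma(c)\in\{0,2\}$ for all but finitely many $c>2^{-m^2(k-1)/2}$.*

**Lemma 4 (Doubling).** *Let $c_*>0$. Suppose $\Gamma$ has $\ell$ agents, maximum $1$, and $\chi_\Gamma(c)\in\{0,2\}$ for all but finitely many $c>c_*$. Then there is a game $\Psi$ with $2\ell+3$ agents and maximum $1$ in which $Z_v$ is connected and has index zero for every critical value $v>c_*$.*

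Classical arguments remove such components by perturbations that are small in the supremum norm. Definition 1 also requires a small Lipschitz constant. We obtain it from auxiliary agents who act as amplifiers.

**Lemma 5 (Removal).** *Let $\Psi$ be as in Lemma 4. For each agent, add an auxiliary agent with the same action set and no influence on the reward. The resulting game has $V_{\rm stab}\le c_*$.*

Neither step needs more than $k$ actions per agent. The final game has $2(10m+3)\le n$ agents, which proves Theorem 3. The lemmas are proved in Appendices A.4 and A.5.

## 7 MANY STATES AND INDEPENDENT LEARNING

**Theorem 4.** *Fix $\gamma\in(0,1)$.*

1. *The supremum of $\mathrm{PoPS}$ over games of horizon $H$ lies between $\mathrm{PoPS}(n,k)^H$ and $(4n)^{3n^2kH}$.*
2. *The supremum over games with $S$ states is at least $\big(\frac{\mathrm{PoPS}(n,k)-\gamma}{1-\gamma}\big)^{S-1}$.*

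When the price is large, learners must choose between stability and value.

**Corollary 1.** *Consider a one-state team game, levels $V_{\rm stab}<c'<c<V^*$ with $c$ not critical, and a sufficiently small step size $\eta$. For every sufficiently small $\omega>0$, some $\omega$-perturbation has both of the following properties.*

1. *Every sequence with $\mathrm{PReg}(T)\to0$ satisfies $\limsup_T\frac1T\sum_{t\le T}V(\pi^t)\le c'$.*
2. *IPGA started with $V(\pi^1)\ge c$ satisfies $V(\pi^t)\ge c$ for all $t$, and $\inf_T\mathrm{PReg}(T)>0$.*

Both results are proved in Appendix A.6.

The lower bounds concern exact stability and vanishing regret, since the optimal policy always has gap $O(\omega)$. They also rely on ties in the unperturbed game, since a unique best joint action in a one-state game remains a PSE for small $\omega$. For fixed $\omega>0$, however, the gap is bounded away from zero on $\{V\ge c'\}$. The absence of a good PSE therefore persists under all sufficiently small further changes of the game.

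## 8 CONCLUSION

Arbitrarily weak performative effects can raise the price of stability of a team from $1$ to $2^{\tilde\Theta(n^2kH)}$, and no further. Two gaps remain. One is the factor $\log n$ in the exponent. The other concerns games with cycles, where our exponents differ by a factor $S$ in the main term and a factor $n$ in the term involving $\gamma$. It would also be useful to know how the best value of an $\epsilon$-PSE changes as $\epsilon$ decreases from order $\omega$ to zero.

## A PROOFS AND DERIVATIONS

### A.1 Standard Facts

**(F1) Fixed-point index** (Granas and Dugundji, 2003). On compact polyhedra and Euclidean spaces, the index is additive over isolated sets of fixed points and multiplicative over products. It is invariant under homotopies with no fixed point on the boundary of the chosen neighborhood. It agrees for $f\circ g$ and $g\circ f$ at corresponding fixed points. In $\mathbb R^d$ it equals the degree of $\mathrm{id}-f$. The total index of a self-map of a compact polyhedron is its Lefschetz number. If the index on a neighborhood is nonzero, every sufficiently close continuous map has a fixed point there.

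**(F2) Semialgebraic sets** (Bochnak et al., 1998). Compact semialgebraic sets are homeomorphic to polyhedra. A smooth semialgebraic function has finitely many critical values. A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{D-1}$ connected components (the Milnor–Thom bound).

**(F3) Fubini's theorem for $\chi$** (Viro, 1988). Let $X\subseteq Y\times Z$ and $Y_1,\dots,Y_J\subseteq Y$ be compact and semialgebraic. If the fibers satisfy $\chi(X_y)=\sum_j\alpha_j\mathbf 1[y\in Y_j]$ for all $y$, then $\chi(X)=\sum_j\alpha_j\chi(Y_j)$.

**(F4) Hopf's extension theorem** (Guillemin and Pollack, 1974). Let $U\subset\mathbb R^d$, $d\ge2$, be a compact connected domain with smooth boundary. Every continuous map $\partial U\to\mathbb S^{d-1}$ of degree zero extends continuously to $U$.

**(F5) Matrix-forest theorem** (Chebotarev and Agaev, 2002). If $P$ is an $S\times S$ stochastic matrix, each entry of $(I+z(I-P))^{-1}$ is a ratio of polynomials in $z$ with nonnegative coefficients and degree at most $S-1$. The denominator has constant term $1$.

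### A.2 Two Agents – Proof of Theorem 1

**The cycle.** Let $C$ be the $4\times4$ cyclic shift, with $C_{a,a+1}=1$. For $\varepsilon\in(0,1)$, give the row and column agents the payoff matrices
$$A=(1-\varepsilon)I+(1+\varepsilon)C,\qquad B=(1+\varepsilon)I+(1-\varepsilon)C.$$
Let $(x,y)$ be a Nash equilibrium. Both agents earn a positive payoff, since each has a positive reply to every strategy.

Suppose $x_a>0$ and $y_{a+1}=0$. Then row $a$ earns $(1-\varepsilon)y_a>0$, while row $a-1$ earns at least $(1+\varepsilon)y_a$, a contradiction. So $x_a>0$ implies $y_{a+1}>0$. Comparing columns $b$ and $b-1$ shows likewise that $y_b>0$ implies $x_b>0$. Hence both supports are full. The matrices $A$ and $B$ are invertible, with all row and column sums equal to $2$, so $x$ and $y$ are uniform.

**Nesting.** Let $A_0=B_0=(1)$ and $\sigma_0=(1)$. To form $(A_{m+1},B_{m+1})$, start from $2^{-m}(A,B)$. Replace the first row and the first column by $3m+1$ copies each, and overwrite the resulting upper-left block with $((1-\varepsilon)A_m,(1+\varepsilon)B_m)$. Put $\sigma_{m+1}=\frac14(\sigma_m,1,1,1)$. By induction,
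$$A_m\sigma_m=A_m^\top\sigma_m=B_m\sigma_m=B_m^\top\sigma_m=2^{-m}\mathbf 1.\tag{1}$$

We show by induction that $(\sigma_m,\sigma_m)$ is the only equilibrium of $(A_m,B_m)$. Take an equilibrium of $(A_{m+1},B_{m+1})$, and obtain $\bar x,\bar y$ by merging each agent's block actions into one action.

If both agents use the block, their conditional strategies form an equilibrium of $(A_m,B_m)$, so both equal $\sigma_m$. Otherwise the overwritten entries have probability zero. In either case, the payoffs equal those of $(\bar x,\bar y)$ in $2^{-m}(A,B)$.

By (1), playing $\sigma_m$ on the block reproduces a deviation to the merged action. So $(\bar x,\bar y)$ is an equilibrium of $(A,B)$ and is uniform. Both agents therefore use the block, which completes the induction.

**The perturbation.** At $\varepsilon=0$, the matrices $A_m$ and $B_m$ coincide. Call this matrix $r$. It is nonnegative with largest entry $1$. Define
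$$r_{(x,y)}(a,b)=r(a,b)+\big((A_m-r)y\big)_a+\big((B_m-r)^\top x\big)_b.$$
This is an $O(\varepsilon)$-perturbation. At the deployed policy, the agents' action values are $A_my$ and $B_m^\top x$, up to additive constants. The unique PSE is thus $(\sigma_m,\sigma_m)$. Its value is $2^{-m}$, because (1) also holds at $\varepsilon=0$. Take $m=\lfloor(k-1)/3\rfloor$.

**Upper bound.** Let $\mu_a=\max_b r(a,b)$. Order the rows so that $\mu_1\ge\mu_2\ge\cdots$, and set $\mu_a=0$ beyond the last row. Put $h_j=(\sum_{a\le j}1/\mu_a)^{-1}$, and let $j$ be the first index with $\mu_{j+1}<h_j$. For $i<j$ we have $\mu_{i+1}\ge h_i$, so $h_{i+1}\ge h_i/2$. Hence $h_j\ge2^{1-k}V^*$.

Given an $\omega$-perturbation, restrict the row agent to the first $j$ rows. By Brouwer's theorem, the restricted game has a PSE $(x,y)$. Let $v=x^\top ry$. The column agent is unrestricted, so $x_a\mu_a\le v+2\omega$ for all $a$. Dividing by $\mu_a$ and summing over $a\le j$ gives $v\ge h_j-2\omega$.

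In the induced game, the row agent earns at least $h_j-3\omega$, while an excluded row earns at most $\mu_{j+1}+\omega$. For small $\omega$, the policy $(x,y)$ is therefore a PSE of the full game. ∎

### A.3 Universal Guarantee – Proof of Theorem 2

*Proof of Lemma 1.* A critical point is a stationary point of $\Phi$ on the relative interior of some face of $\Pi$. Finiteness follows from (F2).

Let $X_c=\{\Phi\ge c\}$. For all small $\eta$, the usual ascent inequality holds on $X_c$:
$$\Phi(f_\eta(\pi))\ge\Phi(\pi)+\tfrac1{2\eta}\|f_\eta(\pi)-\pi\|^2.\tag{2}$$
Since $c$ is not critical, $f_\eta$ maps $X_c$ into $\{\Phi>c\}$, which is open in $\Pi$. Letting $\eta\to0$ gives a homotopy to the identity within $X_c$. The Lefschetz number is therefore $\chi(X_c)$, and (F1) gives the claim. ∎

*Proof of Lemma 2.* Let $P^\pi$ and $r^\pi$ be the transition matrix and reward vector of $\pi$. Entrywise, $P^{\pi'}\ge\theta P^\pi$ and $r^{\pi'}\ge\theta r^\pi$. Hence $V^{\pi'}\ge\theta(I-\gamma\theta P^\pi)^{-1}r^\pi$. With $z=\gamma/(1-\gamma)$ and $\kappa=\kappa(\theta)$,
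$$I-\gamma P^\pi=(1-\gamma)\big(I+z(I-P^\pi)\big),\qquad I-\gamma\theta P^\pi=(1-\gamma\theta)\big(I+\kappa z(I-P^\pi)\big).$$
Since $\kappa\le1$, (F5) shows that replacing $z$ by $\kappa z$ multiplies each entry of $(I+z(I-P^\pi))^{-1}$ by at least $\kappa^{S-1}$. Therefore $\theta(I-\gamma\theta P^\pi)^{-1}\ge\kappa^S(I-\gamma P^\pi)^{-1}$ entrywise. ∎

*Proof of Theorem 2.* Fix a state distribution $\nu$ with full support. Let $\Phi(\pi)=V^\pi(\nu)$, with maximizer $\pi^*$. By the policy gradient theorem, $\pi$ is critical exactly when every agent is greedy at every state with respect to its averaged action values.

**Counting critical values.** Write $\pi_i(a_i|s)=\xi_{i,s,a_i}^2$. Introduce slack variables $\zeta_{i,s,a_i}$ and value variables $v_s$, and impose
$$\sum_{a_i}\xi_{i,s,a_i}^2=1,\qquad \xi_{i,s,a_i}\zeta_{i,s,a_i}=0,$$
$$\sum_{a_{-i}}\prod_{j\ne i}\xi_{j,s,a_j}^2\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)v_{s'}\Big)+\zeta_{i,s,a_i}^2=v_s.$$
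These equations force $v=V^\pi$, and their solutions map onto the critical set. They have degree at most $2n-1$ in at most $2nkS+S$ variables. Since $\Phi$ takes finitely many values on the solution set, it is constant on each component. By (F2), there are fewer than $M=(4n)^{2nkS+S}$ critical values.

Set
$$\tau=\frac{1-\gamma}{4MnS},\qquad \bar c=\big((1-\gamma)\tau^n\big)^S\,\Phi(\pi^*).$$
Split $[\bar c/2,\bar c]$ into $M$ equal intervals. One of them has no critical value in its interior. Choose $c'<c$ in that interior with $c-c'=\bar c/(4M)$.

**A contractible level.** For $\pi\in X_c$, let $\pi_t=(1-t)\pi+t\pi^*$, where the mixing is done agent by agent. Its joint action probabilities dominate both $(1-t)^n\pi$ and $t^n\pi^*$. We apply Lemma 2, using $1-\kappa(\theta)\le\frac{1-\theta}{1-\gamma}$ and $\kappa(\theta)\ge(1-\gamma)\theta$:

- For $t\le\tau$, we get $\Phi(\pi_t)\ge\big(1-\frac{n\tau S}{1-\gamma}\big)c=c-\frac c{4M}\ge c'$.
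- For $t\ge\tau$, we get $\Phi(\pi_t)\ge\bar c\ge c'$.

So the inclusion $X_c\to X_{c'}$ is homotopic to a constant map.

By (2) and compactness, $f_\eta$ increases $\Phi$ by at least a fixed positive amount on $\{c'\le\Phi\le c\}$. Some iterate of $f_\eta$ therefore maps $X_{c'}$ into $X_c$. As a self-map of $X_{c'}$, this iterate is homotopic both to the identity and to a constant. Hence $X_{c'}$ is contractible, and Lemma 1 gives
$$\sum_{v>c'}\mathrm{ind}(Z_v)=1.\tag{3}$$

**Perturbing.** In $f_\eta$, replace the gradient at $\pi$ by the policy gradient of $\mathcal G(\pi)$ with initial distribution $\nu$. The new map is continuous, and it tends to $f_\eta$ as $\omega\to0$, uniformly over policies and perturbations. By (3) and (F1), for small $\omega$ it has a fixed point $\pi$ with $\Phi(\pi)>c'$. Every agent is then greedy at every state of $\mathcal G(\pi)$, so $\pi$ is a PSE for every initial distribution.

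Finally, $nk\ge4$ gives $8MnS\le(4n)^{2nkS+2S+1}\le(4n)^{3nkS}$. Thus
$$\frac{\Phi(\pi^*)}{c'}\le2(4MnS)^{nS}(1-\gamma)^{-(n+1)S}\le(4n)^{3n^2kS^2}(1-\gamma)^{-(n+1)S}.$$
The bound does not depend on $\nu$, so we may let $\nu\to\rho$. ∎

### A.4 Tiling – Proof of Lemma 3

Fix the parameters
$$p=m(k-1),\qquad N=2^p,\qquad L=2\sqrt N,\qquad R=1+N/L,$$
and let $c_0=1$ and $c_j=(L/N)R^{1-j}$ for $1\le j\le m$. Since $N\ge8$,
$$L>5\qquad\text{and}\qquad1<c_{j-1}/c_j\le L/2.\tag{4}$$
The game has two parts. A *ladder* creates one short-lived hole at each of $m$ scales. A *counter* makes $N$ shifted copies of every hole.

#### A.4.1 The Counter

Given $d=(d_0,\dots,d_p)\ge0$, take $m$ pairs of agents with actions $0,\dots,k-1$. Pair $l$ has mixed strategies $(q_l,q'_l)$. Define $D^{(0)}=d_0$ and
$$D^{(l)}=q_l(0)q'_l(0)\,D^{(l-1)}+\sum_{a=1}^{k-1}q_l(a)q'_l(a)\,d_{(l-1)(k-1)+a},\qquad D_d=D^{(m)}.$$
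For nonempty $F\subseteq\{0,\dots,p\}$, let $h_F=(\sum_{i\in F}1/d_i)^{-1}$. We set $h_F=0$ if $d_i=0$ for some $i\in F$.

**Lemma 6.** *For every real $c$, we have $\chi(\{D_d\ge c\})=\sum_{F\ne\emptyset}(-1)^{|F|-1}\mathbf 1[h_F\ge c]$.*

*Proof.* Both sides equal $1$ for $c\le0$, so let $c>0$. First consider one pair. The fiber over $q$ is convex, and it is nonempty exactly when $q$ lies in one of the convex sets $\{d_aq(a)\ge c\}$. The sets indexed by $F$ intersect exactly when $\sum_{a\in F}c/d_a\le1$. Now (F3) and inclusion–exclusion give the formula.

For the induction step, fix the strategies of the last pair. The reward is $\alpha D^{(l-1)}+\beta$ with $\alpha\ge0$. So the fiber has Euler characteristic $\sum_F(-1)^{|F|-1}\mathbf 1[\alpha h_F+\beta\ge c]$, where $F$ ranges over nonempty sets of earlier indices.

Apply (F3), and then the one-pair formula with $h_F$ as the entry of action $0$. This gives a sum over $F$ and over nonempty action sets $G$ of the last pair. If $0\in G$, the term corresponds to the union of $F$ and the new indices in $G$, with sign $(-1)^{|F|+|G|-2}$ as required. If $0\notin G$, the sum over $F$ contributes the factor $\sum_F(-1)^{|F|-1}=1$. ∎

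#### A.4.2 The Ladder

Take $3m$ agents with two actions each. Their strategies are numbers $s_j,x_j,y_j\in[0,1]$ for $1\le j\le m$. Put $t_0=g_0=1$, and for $j\ge1$ put
$$t_j=x_jy_j,\qquad g_j=t_j+\frac{(1-x_j)(1-y_j)}L.$$
With products over $1\le i\le m$, define
$$W_j=\prod_{i\le j}s_i\prod_{i>j}(1-s_i)\prod_{i\ne j}t_i,\qquad B_0=\sum_{j=0}^mc_jW_j,\qquad B_1=\sum_{j=0}^mc_jW_jg_j.$$
Both $B_0$ and $B_1$ are multilinear, and $0\le B_1\le B_0\le1$. Both equal $1$ at the *top point* $s=0$, $x=y=\mathbf 1$. For $u\ge0$, let
$$J_u=\Big(\frac1{B_1}+\frac u{B_0}\Big)^{-1},$$
with $J_u=0$ where $B_1=0$.

**Lemma 7.** *The set $\{B_0\ge c\}$ is contractible for $c\le1$. For each $u\ge0$ and all but finitely many $E>0$,*
$$\chi_{J_u}(1/E)=\mathbf 1[E>u+1]+\sum_{j=1}^m\mathbf 1[L+u<c_jE<L+u+1].$$

*Proof.* Raise all $x_i,y_i$ to $1$, and then lower $s_m,s_{m-1},\dots,s_1$ to $0$ in that order. No step decreases $B_0$, because $c_{i-1}>c_i$. This proves the first claim.

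For the second, we find all critical points with $J_u>0$. At such a point, $\nabla J_u$ is a positive multiple of $\nabla B_1+\lambda\nabla B_0$, where $\lambda=uB_1^2/B_0^2\ge0$. Freeze $\lambda$. The point is then a Nash equilibrium, with positive value, of the multilinear game
$$K=\sum_{j=0}^mK_j,\qquad K_j=c_jW_j(g_j+\lambda).$$
Let $w_j=K_j/K$. Every action played with positive probability earns exactly $K$. Hence $(1-s_i)K=(1-s_i)K|_{s_i=0}$ and $x_iK=x_iK|_{x_i=1}$, and similarly for $y_i$. This gives
$$1-s_i=\sum_{j<i}w_j,\qquad x_i,y_i\ge1-w_i.\tag{5}$$
Let $a$ and $b$ be the smallest and largest indices with $w_j>0$. If $b=0$, then (5) gives the top point. Assume $b\ge1$, so that $s_b>0$ and $s_i=0$ for $i>b$.

*Step 1: $t_b<1$.* Suppose $t_b=1$, and let $Q=\prod_{i<b}s_i\prod_{i\ne b}t_i>0$. Then $K|_{s_b=1}=c_bQ(1+\lambda)$. Since $g_{b-1}+\lambda\ge t_{b-1}(1+\lambda)$, we also have $K|_{s_b=0}\ge c_{b-1}Q(1+\lambda)$. The latter is strictly larger, which contradicts $s_b>0$.

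*Step 2: pair $b$ is close to $(0,0)$.* As a function of $(x_b,y_b)$, the reward $K$ is a constant plus $\alpha x_by_b+\beta(1-x_b)(1-y_b)$, with $\alpha\ge L\beta>0$. The equilibria of this $2\times2$ game other than $(1,1)$ have $x_b=y_b\in\{0,\frac\beta{\alpha+\beta}\}$. Thus $x_b=y_b\le\frac1{L+1}$. With $\theta=\frac L{L+1}$, using (5) and $g_b\le1$,
$$w_b\ge\theta,\qquad g_b+\lambda\ge(1+\lambda)g_b\ge(1+\lambda)(L+1)t_b.\tag{6}$$

*Step 3: $a=b$.* Suppose $a<b$. Then $t_b>0$, because $K_a>0$. By (5) and (6), $s_i=1$ for $i\le a$, and $\theta\le s_i<1$ for $a<i\le b$. Therefore
$$K=K|_{s_{a+1}=0}\le c_a(1+\lambda)(L+1)^{-(b-a-1)}\,t_b.$$
Also, $\prod_{i\ne b}t_i\ge\prod_{i\ne b}(1-w_i)^2\ge w_b^2\ge\theta^2$, so
$$K\ge K_b\ge c_b\,\theta^{b-a+2}(1+\lambda)(L+1)\,t_b.$$
Together these give $c_a/c_b\ge\theta^2L^{b-a}>L^{b-a}/2$, which contradicts (4).

*Step 4: indices.* Now $w_b=1$. By (5), $s_i=\mathbf 1[i\le b]$, and $x_i=y_i=1$ for $i\ne b$. On this two-dimensional face, $J_u=c_b/(1/g_b+u)$, an increasing function of $g_b$. Two candidates remain:

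- $x_b=y_b=0$, with value $c_b/(L+u)$;
- $x_b=y_b=\frac1{L+1}$, with value $c_b/(L+u+1)$.

At either point, a switch of action by an agent outside pair $b$ yields at most $c_{b-1}(1+\lambda)t_b$ in the game $K$. By (4) and (6), this is strictly below $c_b(g_b+\lambda)$. Both points are therefore critical, and $f_\eta$ maps a neighborhood of each into the face. By (F1), their indices can be computed on the face.

Near the first point $f_\eta$ is constant, so the index is $+1$. The second point is a nondegenerate saddle, so its index is $-1$. At the top point all preferences are strict, the index is $+1$, and the value is $1/(u+1)$. Lemma 1 gives the formula. ∎

#### A.4.3 Combining the Two Parts

Let $\Gamma=D_d$ with $d_0=B_1$ and $d_i=B_0/2^{i-1}$ for $1\le i\le p$. This is a team game with $5m$ agents and maximum $1$.

Identify subsets of $\{1,\dots,p\}$ with integers $0\le u<N$ through binary expansion. Let $\sigma(u)$ be $+1$ or $-1$ according to whether $u$ has an even or odd number of ones. In Lemma 6, a set $F$ not containing $0$ has $h_F=B_0/u$ and sign $-\sigma(u)$. A set containing $0$ has $h_F=J_u$ and sign $\sigma(u)$. Applying (F3) over the strategies of the ladder gives
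$$\chi_\Gamma(c)=-\sum_{u=1}^{N-1}\sigma(u)\chi_{B_0}(uc)+\sum_{u=0}^{N-1}\sigma(u)\chi_{J_u}(c).$$
By Lemma 7, for all but finitely many $E>0$,
$$1-\chi_\Gamma(1/E)=\sum_{u=0}^{N-1}\sigma(u)\Big(\mathbf 1[u<E<u+1]-\sum_{j=1}^m\mathbf 1[L+u<c_jE<L+u+1]\Big).$$
The intervals in the first family tile $[0,N]$. Those with index $j$ tile
$$[L/c_j,\,(L+N)/c_j]=[NR^{j-1},\,NR^j].$$
So for all but finitely many $E<NR^m$, exactly one indicator is nonzero, and $\chi_\Gamma(1/E)\in\{0,2\}$. Finally, $p\ge m$ gives $\log_2(NR^m)\ge p+m(p/2-1)\ge m^2(k-1)/2$. ∎

### A.5 Doubling and Removal – Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Add an agent with strategy $t\in[0,1]$, and put $\hat\Gamma=t\,\Gamma$. Raising $t$ to $1$ shows that $\chi_{\hat\Gamma}=\chi_\Gamma$ at positive levels. Lowering $t$ to $0$ shows that $Y_v=\{\hat\Gamma\le v\}$ is connected for every $v>0$.

Take two disjoint copies of this game, with profiles $x$ and $y$, and one more agent with strategy $s\in[0,1]$. Define
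$$\Psi(s,x,y)=(1-s)\hat\Gamma(x)+s\,\hat\Gamma(y).$$
The fiber of $\{\Psi\ge c\}$ over $(x,y)$ is a nonempty closed interval if $\max\{\hat\Gamma(x),\hat\Gamma(y)\}\ge c$, and is empty otherwise. By (F3) and inclusion–exclusion, $\chi_\Psi=2\chi_\Gamma-\chi_\Gamma^2$. This vanishes at all but finitely many levels above $c_*$. By Lemma 1, $\mathrm{ind}(Z_v)=0$ for $v>c_*$.

Let $\mathcal E_v$ be the set of equilibria of $\hat\Gamma$ with value $v$. Then
$$Z_v=(\{0\}\times\mathcal E_v\times Y_v)\ \cup\ (\{1\}\times Y_v\times\mathcal E_v)\ \cup\ ([0,1]\times\mathcal E_v\times\mathcal E_v).$$
For any $x,y\in\mathcal E_v$, the segment $[0,1]\times\{x\}\times\{y\}$ joins the connected sets $\{0\}\times\{x\}\times Y_v$ and $\{1\}\times Y_v\times\{y\}$. Hence $Z_v$ is connected. ∎

*Proof of Lemma 5.* Let $\Pi$ be the policy space of $\Psi$, let $\mathbb A$ be its affine hull, and let $\mathbb T$ be the direction space of $\mathbb A$. Take gradients within $\mathbb A$, and define $M:\mathbb A\to\mathbb T$ by
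$$M(z)=z-\mathrm{Proj}_\Pi z-\nabla\Psi(\mathrm{Proj}_\Pi z).$$
The map $\pi\mapsto\pi+\nabla\Psi(\pi)$ is a homeomorphism from the equilibria onto the zeros of $M$, with inverse $\mathrm{Proj}_\Pi$. The maps $f_1$ and $\mathrm{id}-M$ are the two compositions of $\mathrm{Proj}_\Pi$ and $\mathrm{id}+\nabla\Psi$. By (F1), $M$ has degree zero around the image of each $Z_v$ with $v>c_*$.

**Removing the zeros.** Fix $\omega>0$ and put $\varepsilon=\omega/(3k)$. Surround these finitely many connected sets by disjoint compact connected domains $U_v$ with smooth boundary. Choose the domains so that they contain no other zeros and $\|M\|\le\varepsilon$ on them.

Extend $M/\|M\|$ from $\partial U_v$ to $U_v$ by (F4). Extend $\|M\|$ from $\partial U_v$ to a positive function bounded by $\varepsilon$, by Tietze's theorem. The product $M'$ has no zero on $U_v$, and $M-M'$ vanishes on $\partial U_v$.

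Let $h$ be a sufficiently close smooth approximation of $M-M'$, supported inside $\bigcup_vU_v$. Then $h:\mathbb A\to\mathbb T$ is Lipschitz and $\|h\|\le3\varepsilon$. Every zero of $M-h$ is a zero of $M$ that corresponds to an equilibrium of value at most $c_*$.

**Reducing the Lipschitz constant.** Let $\zeta\in\Pi$ be the policy of the auxiliary agents, and let $\bar\zeta$ be the uniform policy. At the deployed policy $(\pi,\zeta)$, put
$$g=\omega(\zeta-\bar\zeta),\qquad z=\pi+\nabla\Psi(\pi)+g.$$
For original actions $a$ and auxiliary actions $a'$, define the common reward
$$r_{(\pi,\zeta)}(a,a')=\Psi(a)+\sum_ig_{i,a_i}+\beta\sum_i\big(h(z)-g\big)_{i,a'_i}.$$
For small enough $\beta>0$, this is an $O(\omega)$-perturbation, whatever the Lipschitz constant of $h$.

At a PSE, optimality of the auxiliary agents gives
$$\zeta=\mathrm{Proj}_\Pi\big(\zeta+(h(z)-g)/\omega\big)=\mathrm{Proj}_\Pi\big(\bar\zeta+h(z)/\omega\big).$$
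The last argument already lies in $\Pi$, because $h(z)\in\mathbb T$ and $\|h\|\le\omega/k$. Thus $g=h(z)$.

Optimality of the original agents gives $\pi=\mathrm{Proj}_\Pi z$. Hence $M(z)=g=h(z)$, and so $\Psi(\pi)\le c_*$. ∎

### A.6 Many States and Learning – Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4, lower bounds.* Let $q$ be a one-state game, rescaled to have maximum $1$, and let $\theta>V_{\rm stab}(q)$. Choose an arbitrarily weak perturbation $q_\pi$, with values in $(0,1]$, whose PSEs all have value at most $\theta$. We may replace $\theta$ by $\min\{\theta,1\}$.

Fix $p\in(0,1]$. Build a chain of states $1,\dots,H$ and a sink, starting in state $1$. Under joint action $a$, the process advances with probability $p\,q(a)$, stays with probability $(1-p)q(a)$, and otherwise moves to the sink. Advancing from state $H$ also leads to the sink. The only nonzero reward is $r(H,a)=\gamma p\,q(a)$.

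If a policy has expected value $\bar q_h$ of $q$ at state $h$, the Bellman equation gives
$$V(\pi)=\prod_{h=1}^H\varphi(\bar q_h),\qquad\varphi(x)=\frac{\gamma px}{1-\gamma(1-p)x}.$$

Perturb the chain by using $q_{\pi(\cdot|h)}$ at state $h$. Every state of the chain is then reached with positive probability, and the action values at $h$ are a positive multiple of $q_{\pi(\cdot|h)}$. A PSE of the chain therefore restricts to a PSE of the one-state game at each $h$, so $\bar q_h\le\theta$. The price is at least
$$\Big(\frac{\varphi(1)}{\varphi(\theta)}\Big)^H=\Big(\frac{1/\theta-\gamma(1-p)}{1-\gamma(1-p)}\Big)^H.$$
Let $1/\theta$ approach $\mathrm{PoPS}(n,k)$. The choice $p=1$ gives a game of horizon $H$ and the first lower bound. Taking $H=S-1$ and $p\to0$ gives the second. ∎

*Proof of Theorem 4, upper bound.* Let $\Lambda=(4n)^{3n^2k}$ and $v(\mathrm{sink})=0$. Going backwards through the layers, consider the one-state game
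$$q_s(a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s').$$
By (3), after rescaling, it has a critical value $v(s)\ge\max_aq_s(a)/\Lambda$ whose equilibrium set $Z^s$ has nonzero index. If $q_s=0$, as at the sink, take $v(s)=0$ and let $Z^s$ consist of all profiles, with index $1$. By induction, $v(s)\ge\Lambda^{-H}\max_\pi V^\pi(s)$, and every $\pi\in\prod_sZ^s$ has $V^\pi=v$.

Consider the map $\pi_i(\cdot|s)\mapsto\mathrm{Proj}\big(\pi_i(\cdot|s)+\bar Q_i^\pi(s,\cdot)\big)$, where $\bar Q_i^\pi$ averages $Q^\pi$ over the other agents. The function $Q^\pi(s,\cdot)$ depends continuously on the policy at later layers only. It equals $q_s$ when that policy lies in the sets $Z^{s'}$.

Choose isolating neighborhoods $U_s$ of $Z^s$ layer by layer, starting from the first. The gradient map of $q_s$ moves every point of $\partial U_s$ by at least some $\delta_s>0$. Make the later neighborhoods so small that replacing $q_s$ by $Q^\pi(s,\cdot)$ changes the vector of averaged action values by less than $\delta_s$.

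Interpolating linearly between $Q^\pi(s,\cdot)$ and $q_s$ then creates no fixed point on the boundary of $\prod_sU_s$. The index on this product is $\prod_s\mathrm{ind}(Z^s)\ne0$. By (F1), every sufficiently weak perturbation has a PSE in it. The neighborhoods can be arbitrarily small, so $V_{\rm stab}\ge\Lambda^{-H}V^*$. ∎

*Proof of Corollary 1.* For every $\omega>0$, Definition 2 provides an $\omega$-perturbation with no PSE in the compact set $\{V\ge c'\}$. By continuity, $\mathrm{Gap}\ge\delta$ on this set for some $\delta>0$. The fraction of the first $T$ rounds spent there is at most $\mathrm{PReg}(T)/\delta$, which proves the first claim.

With one state, the unperturbed IPGA update is $f_\eta$. By (2), it maps $\{V\ge c\}$ into a compact subset of $\{V>c\}$. For small $\omega$, the perturbed update therefore also preserves $\{V\ge c\}$. Every iterate has value at least $c$ and gap at least $\delta$. ∎
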